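\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\Dp}{\mathcal{D}_{\phi}}
\newcommand{\Df}{\mathcal{D}_{f}}
\newcommand{\cE}{\mathcal{E}_{\omega}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
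\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bs}{\bm{s}}
\newcommand{\tv}{\widetilde{\bm{v}}}
\newcommand{\ox}{\overline{\bm{x}}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{A Corrected Inertial Bregman Proximal Gradient Method and the Optimal Rate Exponent $\min\{2\gamma-1,\,2\}$ for the Entropy Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inertial Bregman proximal gradient methods converge at the rate $\mathcal{O}(1/k^{\gamma})$ when the smooth part of a convex composite objective has relative smoothness exponent $\gamma\in[1,2]$. For the entropy kernel on the simplex, this rate is known to be essentially optimal at $\gamma=1$ and at $\gamma=2$. We show that it is optimal for no $\gamma$ in between. In high dimension and up to logarithmic factors, the optimal rate is $1/k^{\min\{2\gamma-1,\,2\}}$. Thus full acceleration is possible exactly when $\gamma\geq3/2$, and it does not require a Lipschitz gradient. The rate is attained by a new method, which replaces the proximal center of the inertial scheme by a harmonic mean. The method needs no smoothness parameter, and its subproblems can be solved inexactly under a verifiable two-point criterion. The analysis covers arbitrary smoothness profiles. For example, if the objective is $L$-smooth relative to the entropy and has an $L'$-Lipschitz gradient, the optimal rate is $\min\{L/k,\,\sqrt{LL'}/k^2\}$, again up to logarithms, in place of the classical $\min\{L/k,\,L'/k^2\}$. For every profile we prove a lower bound for deterministic first-order methods that matches the upper bound within a factor $\mathcal{O}(\log^4k)$. Finally, we show that $1/k^{\gamma}$ is essentially optimal if the smoothness inequality is assumed only on the feasible set.
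\end{abstract}

\section{Introduction}

We study the convex composite problem
\begin{equation}\label{mainpro}
\min_{\bx\in\Sigma_n}~F(\bx):=P(\bx)+f(\bx),
\end{equation}
where $\Sigma_n$ is the unit simplex in $\mathbb{R}^n$, $P$ is a proper closed convex function with $\dom P\subseteq\Sigma_n$, and $f$ is convex and differentiable in the relative interior of $\Sigma_n$. Mixture estimation has this form. So does regularized optimal transport, where $P$ is the indicator function of the transport polytope. The usual kernel for such problems is the entropy $\phi(\bx):=\sum_ix_i(\log x_i-1)$, whose Bregman distance $\Dp$ is the Kullback--Leibler divergence.

If $f$ is smooth relative to $\phi$, the Bregman proximal gradient method (BPGM) solves \eqref{mainpro} at the rate $\mathcal{O}(1/k)$ \cite{bbt,lfn}. If $\nabla f$ is Lipschitz continuous, accelerated methods reach $\mathcal{O}(1/k^2)$ \cite{at,n05,tseng}. Hanzely, Richt\'arik and Xiao \cite{hrx} and Gutman and Pe\~na \cite{gp} connected these two regimes. Suppose that, for some $\gamma\in[1,2]$,
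\begin{equation}\label{gammacond}
\Df\big((1-\theta)\bx+\theta\bv,\,(1-\theta)\bx+\theta\bz\big)\leq L\theta^{\gamma}\,\Dp(\bv,\bz),\quad\forall\,\theta\in(0,1],
\end{equation}
where $\Df$ is the linearization error of $f$. Then, with $\theta_k$ of order $1/k$, the inertial scheme
\begin{equation}\label{classical}
\begin{aligned}
\by^k&=(1-\theta_k)\bx^k+\theta_k\bz^k,\\
\bz^{k+1}&=\mathop{\mathrm{argmin}}_{\bz}\big\{P(\bz)+\langle\nabla f(\by^k),\bz\rangle+L\theta_k^{\gamma-1}\Dp(\bz,\bz^k)\big\},\\
\bx^{k+1}&=(1-\theta_k)\bx^k+\theta_k\bz^{k+1}
\end{aligned}
\end{equation}
converges at the rate $\mathcal{O}(1/k^{\gamma})$. Yang and Toh \cite{yt}, whose paper is our starting point, showed that this rate persists when the subproblem is solved only approximately. Their stopping criteria involve two points, one feasible and one strictly positive, and can be checked along the iterates of Sinkhorn's algorithm. They call $\gamma$ the restricted relative smoothness exponent, and they leave open how to combine their criteria with an unknown $L$.

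The two ends of this scale are understood. At $\gamma=2$, the rate is optimal up to logarithms by the lower bounds of Guzm\'an and Nemirovski \cite{gn}. At $\gamma=1$, Dragomir et al.\ \cite{dtdb} ruled out acceleration for general kernels, and Aguirre and Ostrovskii \cite{ao} recently ruled it out for the entropy. It is therefore natural to expect that $\gamma$ is the right exponent throughout, and that the rate $\mathcal{O}(1/k^2)$ requires $\gamma=2$.

We show that both expectations fail, and we determine how much acceleration a given amount of smoothness allows. The reason for the gain is that \eqref{gammacond} can be tight only when much of the mass of $\bz$ or $\bv$ lies on coordinates where $\bx$ is far smaller. A small change in \eqref{classical} prevents this from happening often.

\subsection{Contributions}

We replace the factor $L\theta^{\gamma}$ in \eqref{gammacond} by $\theta\,\omega(\theta)$ for a general \textit{profile} $\omega$, and require the inequality on the whole simplex (Definition \ref{defprofile}). Below, $R$ is a bound on the Bregman distance from the initial point to a solution, typically of order $\log n$.

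\begin{itemize}[leftmargin=1.15cm]
\item[{\bf 1.}] We propose an inexact inertial BPGM with a harmonic-mean correction (h-iBPGM). Its subproblems have the same form as in \eqref{classical}, and it does not use $\omega$. For every profile, its error after $\mathcal{O}(N)$ iterations, $N\geq R$, and a logarithmic start-up phase is at most an absolute constant times
\begin{equation}\label{introrate}
\frac{R}{N^2}\sum_{M\in\{R,\,2R,\,4R,\,\dots,\,N\}}M\,\omega\!\left(\frac{R}{M^2}\right);
\end{equation}
see Theorem \ref{thmupper}. Under \eqref{gammacond}, this gives
\begin{equation*}
F(\bx^k)-F^*=
\begin{cases}
\mathcal{O}\big(LR^{\gamma}/k^{2\gamma-1}\big), & 1\leq\gamma<3/2,\\[2pt]
\mathcal{O}\big(LR^{3/2}\log k/k^{2}\big), & \gamma=3/2,\\[2pt]
\mathcal{O}\big(LR^{3-\gamma}/k^{2}\big), & 3/2<\gamma\leq2.
\end{cases}
\end{equation*}
There is also a gain in the classical smooth case. If $f$ is $L$-smooth relative to $\phi$ and $\nabla f$ is $L'$-Lipschitz, the error is $\mathcal{O}(\sqrt{LL'}R^{3/2}/k^2)$. This improves the bound $\mathcal{O}(L'R/k^2)$ of \cite{at,n05,tseng} once $L'/L$ is large compared with $R$.

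\item[{\bf 2.}] We prove that, for every profile, \eqref{introrate} is the minimax error of deterministic first-order methods within a factor $\mathcal{O}(\log^4N)$, in all dimensions $50N^4\leq n\leq\mathrm{e}^N$ (Theorem \ref{thmminimax}). Hence one method is nearly optimal for all these classes at once.

\item[{\bf 3.}] We show that it matters where \eqref{gammacond} holds. If it is assumed only on $\dom P$, as \cite[Assumption C]{yt} permits, then the rate $\mathcal{O}(1/k^{\gamma})$ is optimal up to logarithms for every $\gamma\in[1,2]$ (Theorem \ref{thmrestricted}).
\end{itemize}

\subsection{Related works}

To our knowledge, $\mathcal{O}(1/k^{\gamma})$ is the best earlier worst-case rate under \eqref{gammacond} that depends only logarithmically on the dimension. Methods for H\"older continuous gradients \cite{n15} apply to the main example (Example \ref{expower}), but give the slower rate $\mathcal{O}(1/k^{(3\gamma-2)/2})$. The gain-adaptive method of \cite{hrx} and the recent methods of Scieur \cite{scieur} and of Yamashita, Takahashi and Takeda \cite{ytt} reach $\mathcal{O}(1/k^2)$ provided that certain quantities generated during the run stay bounded. The sufficient conditions given in \cite{scieur,ytt} require a bounded distortion of the kernel or an interior solution. We assume neither.

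Several ingredients of our method are borrowed. The coupling of the iterates is that of Auslender and Teboulle \cite{at}, and the two-point criterion is from \cite{yt22,yt}. The two-sided condition on the stepsize is in the style of Monteiro and Svaiter \cite{ms}. Shortening a step without a new gradient follows the momentum damping of Carmon et al.\ \cite{chjjs}. Our correction adds a telescoping linear term to the subproblems in order to create a negative term in the analysis; biases with this purpose are used in online learning, for instance in \cite{zak}. The new parts are the harmonic-mean update, its Lyapunov function, and the refined scaling inequality in Lemma \ref{lemkey}.

The lower bound uses a resisting oracle \cite{ny} and a locally smoothed maximum of affine functions \cite{gn}. Hiding the solution where the queries have little mass is the mechanism of \cite{ao}, whose bound for $\gamma=1$ is sharper than ours in both the logarithm and the dimension. We nest this mechanism with a search for hidden signs, and we use a smoothing whose width depends on the point.

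\subsection{Organization}

Section \ref{secnot} introduces smoothness profiles and three supporting lemmas. Section \ref{secalg} presents and analyzes the h-iBPGM. The lower bounds are proved in Section \ref{seclower}, and Section \ref{seccon} lists what remains open. The supporting lemmas are proved in Appendix \ref{apd}.

\section{Notation and preliminaries}\label{secnot}

Throughout, $n\geq2$, $[n]:=\{1,\dots,n\}$, $\one$ is the vector of ones, and $\Sigma_n^{\circ}$ is the set of strictly positive vectors in $\Sigma_n$. Inequalities, products $\odot$ and quotients $\oslash$ of vectors are entrywise. We write $t_+:=\max\{t,0\}$ and $\log_+t:=(\log t)_+$. For a function $g$ differentiable at $\by$, let $\mathcal{D}_g(\bx,\by):=g(\bx)-g(\by)-\langle\nabla g(\by),\bx-\by\rangle$. For $\bw>0$ and $\bx,\by\in\Sigma_n$, define the weighted norm and the Hellinger distance by
\begin{equation*}
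\|\bh\|_{\bw}^2:=\sum_i\frac{h_i^2}{w_i},\qquad H(\bx,\by)^2:=\sum_i\big(\sqrt{x_i}-\sqrt{y_i}\big)^2.
\end{equation*}
Recall that $H$ is a metric and that $H(\bx,\by)^2\leq\min\{2,\,\Dp(\bx,\by)\}$.

\begin{definition}[\textbf{Smoothness profile}]\label{defprofile}
A profile is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(\theta)/\theta$ is nonincreasing. The class $\mathcal{F}_n(\omega)$ consists of the continuous convex functions $f:\Sigma_n\to\mathbb{R}$ that are differentiable on $\Sigma_n^{\circ}$ (within its affine hull) and satisfy
\begin{equation}\label{profilecond}
\Df\big((1-\theta)\bx+\theta\bv,\,(1-\theta)\bx+\theta\bz\big)\leq\theta\,\omega(\theta)\,\Dp(\bv,\bz)
\end{equation}
for all $\bx,\bv\in\Sigma_n$, $\bz\in\Sigma_n^{\circ}$ and $\theta\in(0,1]$.
\end{definition}

Condition \eqref{gammacond} is the case $\omega(\theta)=L\theta^{\gamma-1}$. When $\dom P=\Sigma_n$, it is \cite[Assumption C]{yt} with the restricted set $\mathcal{X}=\Sigma_n$. The two monotonicity requirements will be used in the form
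\begin{equation}\label{doubling}
\omega(s)\leq\max\{1,\,s/t\}\,\omega(t),\quad\forall\,s,t\in(0,1].
\end{equation}
For powers of two $N$ and $R$, we define the rate function
\begin{equation}\label{defE}
\cE(N,R):=
\begin{cases}
\displaystyle\frac{R}{N}\,\omega\!\left(\frac1N\right), & N\leq R,\\[10pt]
\displaystyle\frac{R}{N^2}\sum_{M\in\{R,\,2R,\,4R,\,\dots,\,N\}}M\,\omega\!\left(\frac{R}{M^2}\right), & N\geq R.
\end{cases}
\end{equation}
The two expressions agree at $N=R$, and $N^2\cE(N,R)$ is nondecreasing in $N$.

\begin{assumption}\label{assumA}
The following conditions hold for problem \eqref{mainpro}.
\begin{itemize}
\item[{\bf A1.}] $P$ is proper, closed and convex, $\dom P\subseteq\Sigma_n$, and $\dom P\cap\Sigma_n^{\circ}\neq\emptyset$.
\item[{\bf A2.}] $f\in\mathcal{F}_n(\omega)$ for some profile $\omega$, which need not be known.
\end{itemize}
\end{assumption}

By compactness, the optimal value $F^*$ is then attained. Since $f$ need not be twice differentiable, we measure its curvature by
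\begin{equation*}
Q_f(\by;\bh):=\limsup_{t\downarrow0}\frac{f(\by+t\bh)+f(\by-t\bh)-2f(\by)}{t^2},
\end{equation*}
which equals $\langle\bh,\nabla^2f(\by)\bh\rangle$ when $f$ is $C^2$. The next three lemmas are proved in Appendix \ref{apd}. The third is essentially contained in \cite{yt}.

\begin{lemma}[\textbf{Curvature form of the profile}]\label{lemcurv}
Let $f$ be continuous and convex on $\Sigma_n$ and differentiable on $\Sigma_n^{\circ}$.
\begin{itemize}
\item[{\rm (i)}] Let $\bx,\bv\in\Sigma_n$, $\bz\in\Sigma_n^{\circ}$ and $\theta\in(0,1]$. Put $\bh:=\bv-\bz$, $\bz_t:=\bz+t\bh$ and $\by_t:=(1-\theta)\bx+\theta\bz_t$. If $Q_f(\by_t;\theta\bh)\leq C\|\bh\|_{\bz_t}^2$ for all $t\in(0,1)$, then $\Df(\by_1,\by_0)\leq C\,\Dp(\bv,\bz)$.
\item[{\rm (ii)}] We have $f\in\mathcal{F}_n(\omega)$ if and only if
\begin{equation}\label{curv}
Q_f(\by;\bh)\leq\omega(\|\bw\|_1)\,\|\bh\|_{\bw}^2\quad\text{whenever }\ \by\in\Sigma_n^{\circ},\ \ 0<\bw\leq\by,\ \ \langle\one,\bh\rangle=0.
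\end{equation}
\end{itemize}
\end{lemma}

\begin{lemma}\label{lemnu}
Fix $\bx\in\Sigma_n^{\circ}$ and $\theta\in(0,1)$, and define
\begin{equation}\label{defnu}
\nu(\bz):=\sum_i\frac{\theta z_i^2}{(1-\theta)x_i+\theta z_i},\qquad\bz\in\Sigma_n.
\end{equation}
Then $\nu(\bz)\leq1$ and $\nu(\bv)\leq3\big(\nu(\bz)+H(\bv,\bz)^2\big)$ for all $\bv,\bz\in\Sigma_n$.
\end{lemma}

\begin{lemma}\label{lemthree}
Let $\by,\bz,\bv\in\Sigma_n^{\circ}$, $\tv\in\dom P$, $a>0$ and $\delta\geq0$ satisfy
\begin{equation*}
0\in\partial_{\delta}P(\tv)+\nabla f(\by)+a^{-1}\big(\nabla\phi(\bv)-\nabla\phi(\bz)\big),
\end{equation*}
where $\partial_\delta$ is the $\delta$-subdifferential. Put $\psi(\bu):=P(\bu)+f(\by)+\langle\nabla f(\by),\bu-\by\rangle$ and $g:=a\delta+\Dp(\tv,\bv)$. Then
\begin{equation}\label{three}
a\psi(\tv)+\Dp(\tv,\bz)+\Dp(\bu,\bv)\leq a\psi(\bu)+\Dp(\bu,\bz)+g,\quad\forall\,\bu\in\dom P.
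\end{equation}
\end{lemma}

We close this section with two families of examples.

\begin{example}\label{expower}
Let $1<\gamma\leq2$, let $B$ be a nonnegative matrix without zero rows, and let
\begin{equation*}
f(\bx)=\langle\bm{c},\bx\rangle+\frac{1}{\gamma(\gamma-1)}\sum_j(B\bx)_j^{\gamma}.
\end{equation*}
This covers optimal transport with a power (Tsallis) regularizer, where $B$ is a multiple of the identity, as well as congestion costs. For $0<\bw\leq\by$, the Cauchy--Schwarz and H\"older inequalities give
\begin{equation*}
Q_f(\by;\bh)=\sum_j(B\by)_j^{\gamma-2}(B\bh)_j^2\leq\sum_i\frac{h_i^2}{w_i}\sum_jB_{ji}(B\bw)_j^{\gamma-1}\leq L\|\bw\|_1^{\gamma-1}\|\bh\|_{\bw}^2,
\end{equation*}
where $L:=\max_i\sum_jB_{ji}^{\gamma}$. Hence $f$ has the profile $L\theta^{\gamma-1}$. For $\gamma<2$, its gradient is in general not Lipschitz continuous.
\end{example}

\begin{example}\label{extwo}
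If $f$ is $L$-smooth relative to $\phi$, that is, $\Df\leq L\Dp$ on $\Sigma_n\times\Sigma_n^{\circ}$, then the joint convexity of $\Dp$ gives the constant profile $L$. If $\|\nabla f(\bx)-\nabla f(\by)\|_{\infty}\leq L'\|\bx-\by\|_1$, then Pinsker's inequality gives the profile $L'\theta$, and one can take $L\leq L'$. A function with both properties has the profile $\min\{L,L'\theta\}$. The ratio $L'/L$ can be large. Consider the mixture or portfolio objective $f(\bx)=-\sum_{j=1}^mc_j\log\big(b+(B\bx)_j\big)$, with $\bm{c}\in\Sigma_m$, $B\in[0,1]^{m\times n}$ and a small $b>0$. Since $(B\bh)_j^2\leq(B\by)_j\|\bh\|_{\by}^2$, one can take $L=1/(4b)$ and $L'=1/b^2$.
\end{example}

\section{An inexact inertial method with a harmonic-mean correction}\label{secalg}

The h-iBPGM is stated as Algorithm \ref{algo}. We call an iteration \textit{rejected} if the inequality in Step 3 holds, and \textit{accepted} otherwise. An accepted iteration is \textit{full} if $\eta_k=1$ and \textit{damped} if $\eta_k<1$.

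\begin{algorithm}[ht]
\caption{The h-iBPGM for problem \eqref{mainpro}}\label{algo}
\textbf{Input:} A point $\bx^0\in\dom P\cap\Sigma_n^{\circ}$, a power of two $R\geq4$ with $\Dp(\bx^*,\bx^0)\leq R$ for some solution $\bx^*$, and a positive number $\Gamma\geq F(\bx^0)-F^*$. Set $\bz^0=\bx^0$, $A_0=R/\Gamma$, $\theta_0=1/2$ and $\varepsilon_k=\frac{1}{(k+1)(k+2)}$.\\
\textbf{for} $k=0,1,2,\dots$ \textbf{do}\vspace{-2mm}
\begin{itemize}[leftmargin=2cm]
\item[\textbf{Step 1}.] Let $\by^k=(1-\theta_k)\bx^k+\theta_k\bz^k$.

\item[\textbf{Step 2}.] Choose $\eta_k\in(0,1]$, put $a_k=\eta_k\theta_kA_k$, and approximately solve
\begin{equation}\label{subpro}
\min_{\bv}~P(\bv)+\langle\nabla f(\by^k),\bv\rangle+a_k^{-1}\Dp(\bv,\bz^k)
\end{equation}
to obtain $\bv^k\in\Sigma_n^{\circ}$, $\tv^k\in\dom P$ and $\delta_k\geq0$ with
\begin{equation}\label{inexcond}
0\in\partial_{\delta_k}P(\tv^k)+\nabla f(\by^k)+a_k^{-1}\big(\nabla\phi(\bv^k)-\nabla\phi(\bz^k)\big).
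\end{equation}
With $\zeta_k:=\theta_k\|\bz^k\|_{\by^k}^2+H(\tv^k,\bz^k)^2$, require a stopping criterion and a damping criterion:
\begin{equation*}
\begin{aligned}
&\textbf{(SC)}\qquad a_k\delta_k+\Dp(\tv^k,\bv^k)\leq\tfrac{1}{12}\Dp(\tv^k,\bz^k)+\varepsilon_k,\\
&\textbf{(DC)}\qquad \eta_k\zeta_k\leq4R\theta_k,\ \text{ and either }\ \eta_k=1\ \text{ or }\ \eta_k\zeta_k\geq R\theta_k.
\end{aligned}
\end{equation*}

\item[\textbf{Step 3}.] Let $\ox^k=(1-\theta_k)\bx^k+\theta_k\tv^k$. If $\eta_kA_k\Df(\ox^k,\by^k)>\frac14\Dp(\tv^k,\bz^k)$, set $(\bx^{k+1},\bz^{k+1},A_{k+1},\theta_{k+1})=(\bx^k,\bz^k,A_k,\theta_k/2)$ and skip Step 4.

\item[\textbf{Step 4}.] Set $\theta_{k+1}=\theta_k$, $A_{k+1}=A_k+a_k$, $\bx^{k+1}=(A_k\bx^k+a_k\tv^k)/A_{k+1}$, and
\begin{equation}\label{correction}
\bs^k=(\bv^k\odot\bx^k)\oslash\bx^{k+1},\qquad
\bz^{k+1}=\frac{1}{1+\varepsilon_k}\left(\frac{\bs^k}{\|\bs^k\|_1}+\frac{\varepsilon_k}{n}\one\right).
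\end{equation}
\end{itemize}
\vspace{-2mm}
\textbf{end for}
\end{algorithm}

The main difference from \eqref{classical} is \eqref{correction}. When the subproblem is solved exactly, $\bx^{k+1}$ is a weighted arithmetic mean of $\bx^k$ and $\bv^k$, and $\bs^k$ is their harmonic mean with the weights exchanged. The correction thus lowers the next proximal center on the coordinates where $\bv^k$ is much larger than $\bx^k$. The small multiple of $\one$ in \eqref{correction} serves only to bound the work in Step 2.

The inputs do not involve the smoothness of $f$. Any $R\geq\log(1/\min_ix_i^0)$ bounds $\Dp(\bx^*,\bx^0)$. Any lower bound on $F^*$ gives a valid $\Gamma$, and $\Gamma$ enters the iteration count only through an additive logarithm. Each iteration evaluates $\nabla f$ once and $f$ twice.

\subsection{Verifying the stopping and damping criteria}\label{secverify}

Condition \eqref{inexcond} with (SC) combines the absolute and the relative two-point criteria of \cite{yt}. It is achievable for every $a_k>0$. Indeed, by Assumption \ref{assumA}1 and the essential smoothness of $\phi$, the exact solution of \eqref{subpro} lies in $\Sigma_n^{\circ}$ and satisfies \eqref{inexcond} with $\bv^k=\tv^k$ and $\delta_k=0$. On the transport polytope, one can take a Sinkhorn iterate for $\bv^k$, its rounding by \cite[Algorithm 2]{awr} for $\tv^k$, and $\delta_k=0$; see \cite[Section 5.1]{yt}.

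Criterion (DC) can be met by bisection, with no further evaluation of $f$ or $\nabla f$. Put $r:=R\theta_k$. Call a trial value $\eta$, with its computed $\zeta$, \textit{short} if $\eta\zeta<r$ and \textit{long} if $\eta\zeta>4r$. First try $\eta=1$, and stop unless it is long. Otherwise bisect $[0,1]$: a short midpoint becomes the left endpoint, a long midpoint becomes the right endpoint, and any other midpoint satisfies (DC).

\begin{proposition}\label{propsearch}
Let $B_k:=\log(1/\min_iz_i^k)$. Suppose that each trial subproblem is solved until (SC) holds and its left-hand side is at most $r/16$. Then the search ends after at most $1+\lceil\log_2(6B_k/r^2)\rceil_+$ trials.
\end{proposition}
\begin{proof}
Every trial has $\zeta\leq3$ by Lemma \ref{lemnu}, so a long trial has $\eta>4r/3$. We may assume that the first trial is long, and hence that $r<3/4$. Suppose that $j$ midpoints have failed, where $2^j\geq6B_k/r^2$. Let $[\eta_-,\eta_+]$ be the current interval and $\kappa:=\eta_-/\eta_+$. Since $B_k\geq\log2$,
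\begin{equation*}
1-\kappa=\frac{2^{-j}}{\eta_+}<\frac{r}{8B_k}<\frac13.
\end{equation*}
Thus $\eta_->0$ is a short trial and $\eta_+$ is a long one. Marking their outputs by subscripts, we get
\begin{equation}\label{searchlow}
\sqrt{\zeta_+}-\sqrt{\zeta_-}>\sqrt{r/\eta_+}\,\big(2-\kappa^{-1/2}\big)>\tfrac34\sqrt r.
\end{equation}
Now add \eqref{three} for the trial $\eta_-$ with $\bu=\tv_+$ to $\kappa$ times \eqref{three} for the trial $\eta_+$ with $\bu=\tv_-$. The terms with $\psi$ cancel. Dropping nonnegative terms and using $\Dp(\tv_+,\bz^k)\leq B_k$, we obtain
\begin{equation*}
\Dp(\tv_+,\bv_-)\leq(1-\kappa)\Dp(\tv_+,\bz^k)+r/8\leq r/4.
\end{equation*}
Therefore $\sqrt{\zeta_+}-\sqrt{\zeta_-}\leq H(\tv_+,\tv_-)\leq H(\tv_+,\bv_-)+H(\bv_-,\tv_-)\leq\frac12\sqrt r+\frac14\sqrt r$. This contradicts \eqref{searchlow}.
\end{proof}

\subsection{Convergence analysis for the h-iBPGM}

The analysis has two parts. The first shows that \eqref{profilecond} improves itself when the quantity $\nu$ in \eqref{defnu} is small. The second shows that the correction keeps $\nu$ small most of the time.

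\begin{lemma}[\textbf{Refined scaling inequality}]\label{lemkey}
Let $f\in\mathcal{F}_n(\omega)$, let $N\geq2$ and $R$ be powers of two, and let $\theta=1/N$. For $\bx,\bz\in\Sigma_n^{\circ}$ and $\bv\in\Sigma_n$, put $\zeta:=\nu(\bz)+H(\bv,\bz)^2$ and $\kappa:=\max\{1,\,3\zeta/(R\theta)\}$. Then
\begin{equation*}
\Df\big((1-\theta)\bx+\theta\bv,\,(1-\theta)\bx+\theta\bz\big)\leq\frac{8\kappa\,\cE(N,R)}{R}\,\Dp(\bv,\bz).
\end{equation*}
\end{lemma}
\begin{proof}
If $N\leq R$, then $\cE(N,R)/R=\theta\omega(\theta)$ and the claim follows from \eqref{profilecond}. So let $N=2^JR$ with $J\geq1$. Every point $\bu$ of the segment from $\bz$ to $\bv$ has $H(\bu,\bz)\leq H(\bv,\bz)$, and hence $\nu(\bu)\leq3\zeta\leq\kappa2^{-J}$ by Lemma \ref{lemnu}. By Lemma \ref{lemcurv}(i), it suffices to prove the following: if $\bu\in\Sigma_n^{\circ}$, $\nu(\bu)\leq\kappa2^{-J}$ and $\by=(1-\theta)\bx+\theta\bu$, then
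\begin{equation}\label{keygoal}
\theta^2Q_f(\by;\bh)\leq\frac{8\kappa\,\cE(N,R)}{R}\,\|\bh\|_{\bu}^2\quad\text{whenever }\langle\one,\bh\rangle=0.
\end{equation}

\textit{Localization.} On the subspace $\langle\one,\bh\rangle=0$, the function $Q_f(\by;\cdot)$ is finite by \eqref{curv}. It is also nonnegative, even, homogeneous of degree two, and convex as an upper limit of convex functions. Its square root is therefore a seminorm. Consequently,
\begin{equation*}
\mathcal{N}(\bh):=Q_f\big(\by;\,\bh-\langle\one,\bh\rangle\by\big)^{1/2}
\end{equation*}
is a seminorm on $\mathbb{R}^n$. Let $\bh$ and $\bw$ vanish outside a nonempty set $S\subseteq[n]$, with $0<w_i\leq y_i$ on $S$. We claim that
\begin{equation}\label{local}
\mathcal{N}(\bh)^2\leq4\,\omega(\|\bw\|_1)\sum_{i\in S}\frac{h_i^2}{w_i}.
\end{equation}
To see this, put $\mu:=\|\bw\|_1\leq1$, $c:=\langle\one,\bh\rangle$ and $\bw':=(\bw+\mu\by)/2$. Then $0<\bw'\leq\by$ and $\|\bw'\|_1=\mu$. Two applications of the Cauchy--Schwarz inequality give
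\begin{equation*}
\|\bh-c\by\|_{\bw'}^2=2\sum_i\frac{(h_i-cy_i)^2}{w_i+\mu y_i}\leq2\sum_{i\in S}\frac{h_i^2}{w_i}+\frac{2c^2}{\mu}\leq4\sum_{i\in S}\frac{h_i^2}{w_i},
\end{equation*}
and \eqref{local} follows from \eqref{curv}.

\textit{Dyadic decomposition.} Let $\rho_i:=y_i/(\theta u_i)\geq1$, so that $\nu(\bu)=\sum_iu_i/\rho_i$. Partition $[n]$ into
\begin{equation*}
S_j:=\{i:2^j\leq\rho_i<2^{j+1}\}\quad(0\leq j<J),\qquad S_J:=\{i:\rho_i\geq2^J\}.
\end{equation*}
Then $\sum_{i\in S_j}u_i\leq\kappa2^{j+1-J}$ for every $j$. For $j<J$ this follows from $\nu(\bu)\leq\kappa2^{-J}$, and for $j=J$ from $\kappa\geq1$. Let $\bh^j$ and $\bw^j$ agree with $\bh$ and $2^j\theta\bu$ on $S_j$ and vanish elsewhere. With $M_j:=N/2^j$, we have $\bw^j\leq\by$ and
\begin{equation*}
\|\bw^j\|_1\leq2\kappa\,4^j\theta\,2^{-J}=2\kappa R/M_j^2.
\end{equation*}
Hence \eqref{local} and \eqref{doubling} yield
\begin{equation*}
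\theta^2\mathcal{N}(\bh^j)^2\leq\frac{8\kappa}{N^2}\,M_j\,\omega\!\left(\frac{R}{M_j^2}\right)\|\bh^j\|_{\bu}^2,
\end{equation*}
which is trivial if $S_j$ is empty. Finally, $\mathcal{N}(\bh)\leq\sum_j\mathcal{N}(\bh^j)$ and $\sum_j\|\bh^j\|_{\bu}^2=\|\bh\|_{\bu}^2$. The Cauchy--Schwarz inequality and \eqref{defE} now give \eqref{keygoal}.
\end{proof}

Let $\bx^*$ be the solution in the input of Algorithm \ref{algo}. Our Lyapunov function contains the distances from $\bx^*$ to both sequences:
\begin{equation*}
V_k:=A_k\big(F(\bx^k)-F^*\big)+\Dp(\bx^*,\bz^k)+\Dp(\bx^*,\bx^k).
\end{equation*}
It is finite because $\bx^k\in\dom P\cap\Sigma_n^{\circ}$ and $\bz^k\in\Sigma_n^{\circ}$ for all $k$, by induction.

\begin{lemma}\label{lemdescent}
Under Assumption \ref{assumA}, every iteration satisfies $V_{k+1}\leq V_k+6\varepsilon_k$, and every damped iteration satisfies $V_{k+1}\leq V_k+6\varepsilon_k-R\theta_k/48$.
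\end{lemma}
\begin{proof}
A rejected iteration leaves $V_k$ unchanged. Consider an accepted one. We drop the index $k$, write a superscript $+$ for $k+1$, and put
\begin{equation*}
\vartheta:=\frac{a}{A^+}=\frac{\eta\theta}{1+\eta\theta},\qquad d:=\Dp(\tv,\bz),\qquad g:=a\delta+\Dp(\tv,\bv),\qquad\chi:=\vartheta\|\bx-\tv\|_{\bx^+}^2.
\end{equation*}
Note that $\vartheta\leq\min\{\theta,1/3\}$ and $\bx^+=(1-\vartheta)\bx+\vartheta\tv$.

\textit{The inertial step.} Let $\psi$ be as in Lemma \ref{lemthree}. It is convex and $\psi\leq F$, so
\begin{equation*}
F(\ox)=\psi(\ox)+\Df(\ox,\by)\leq(1-\theta)F(\bx)+\theta\psi(\tv)+\Df(\ox,\by).
\end{equation*}
Since $\bx^+=(1-\vartheta/\theta)\bx+(\vartheta/\theta)\ox$ and $A^+\vartheta/\theta=\eta A$, the convexity of $F$ gives
\begin{equation*}
A^+F(\bx^+)\leq AF(\bx)+a\psi(\tv)+\eta A\,\Df(\ox,\by).
\end{equation*}
The last term is at most $d/4$ by Step 3. Using \eqref{three} with $\bu=\bx^*$ and $\psi(\bx^*)\leq F^*$, we obtain
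\begin{equation}\label{des1}
A^+\big(F(\bx^+)-F^*\big)+\Dp(\bx^*,\bv)\leq A\big(F(\bx)-F^*\big)+\Dp(\bx^*,\bz)-\tfrac34d+g.
\end{equation}

\textit{The correction.} By \eqref{correction}, $(1+\varepsilon)\|\bs\|_1\,\bz^+\odot\bx^+\geq\bv\odot\bx$. Taking logarithms and averaging with the weights $\bx^*$ gives
\begin{equation}\label{des2}
\Dp(\bx^*,\bz^+)+\Dp(\bx^*,\bx^+)\leq\Dp(\bx^*,\bv)+\Dp(\bx^*,\bx)+\log\|\bs\|_1+\varepsilon.
\end{equation}
Let $\xi_i:=x_i/x_i^+-1=\vartheta(x_i-\widetilde v_i)/x_i^+$, so that $\log\|\bs\|_1\leq\|\bs\|_1-1=\sum_iv_i\xi_i$. We have
\begin{equation*}
\xi_i\leq\frac{\vartheta}{1-\vartheta}\leq\frac12,\qquad\sum_i\widetilde v_i\xi_i=-(1-\vartheta)\chi,\qquad\sum_i\widetilde v_i\xi_i^2\leq\chi.
\end{equation*}
The identity follows from $\tv=\bx^+-(1-\vartheta)(\bx-\tv)$, and the last inequality from $\vartheta\tv\leq\bx^+$. Write $v_i=\widetilde v_i+2\sqrt{\widetilde v_i}\,t_i+t_i^2$ with $t_i:=\sqrt{v_i}-\sqrt{\widetilde v_i}$, and note that $\sum_it_i^2\leq\Dp(\tv,\bv)\leq g$. It follows that
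\begin{equation}\label{des3}
\log\|\bs\|_1\leq-\tfrac23\chi+2\sqrt{g\chi}+\tfrac12g\leq-\tfrac13\chi+\tfrac72g.
\end{equation}
Combining \eqref{des1}--\eqref{des3} with the bound $g\leq d/12+\varepsilon$ from (SC), we get
\begin{equation}\label{des4}
V^+\leq V-\tfrac34d-\tfrac13\chi+\tfrac92g+\varepsilon\leq V-\tfrac13(d+\chi)+6\varepsilon.
\end{equation}

\textit{Damped iterations.} From $\tv=\ox+(1-\theta)(\tv-\bx)$ we have
\begin{equation*}
\nu(\tv)=\theta\|\tv\|_{\ox}^2=\theta+\theta(1-\theta)^2\|\bx-\tv\|_{\ox}^2.
\end{equation*}
Moreover, $\bx^+\leq\ox/(1-\theta)$ and $\vartheta\geq\eta\theta(1-\theta)$, so $\chi\geq\eta(\nu(\tv)-\theta)$. If $\eta<1$, then (DC) and Lemma \ref{lemnu} give
\begin{equation*}
R\theta\leq\eta\big(\nu(\bz)+H(\tv,\bz)^2\big)\leq3\eta\,\nu(\tv)+4H(\tv,\bz)^2\leq3\theta+3\chi+4d.
\end{equation*}
As $R\geq4$, this implies $d+\chi\geq R\theta/16$, and \eqref{des4} gives the second claim.
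\end{proof}

\begin{theorem}[\textbf{Convergence rate of the h-iBPGM}]\label{thmupper}
Let Assumption \ref{assumA} hold, let $\{\bx^k\}$ be generated by Algorithm \ref{algo}, and put $k_0:=3\log_+\big(\Gamma/(R\,\omega(1))\big)$.
\begin{itemize}
\item[{\rm (i)}] For all $k\geq0$, we have the computable bound $F(\bx^k)-F^*\leq5R/A_k$.
\item[{\rm (ii)}] For every power of two $N\geq2$ and all $k\geq k_0+245N$,
\begin{equation*}
F(\bx^k)-F^*\leq5R/A_k\leq1920\,\cE(N,R).
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
\textit{Statement (i)}. We have $V_0\leq3R$ and $6\sum_k\varepsilon_k=6\leq2R$. Summing the inequalities of Lemma \ref{lemdescent} and using $V_k\geq0$, we obtain $V_k\leq5R$, which proves (i), and also
\begin{equation}\label{dampedsum}
\sum_{k~\mathrm{damped}}\theta_k\leq240.
\end{equation}

\textit{Statement (ii)}. For $s\geq0$, let $T_s:=R/(384\,\cE(2^s,R))$. Since $N^2\cE(N,R)$ is nondecreasing, $T_s\leq4T_{s-1}$. In particular, $T_1\leq1/(96\,\omega(1))$.

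By (DC), $\eta_k\max\{1,3\zeta_k/(R\theta_k)\}\leq12$. Hence, if $\theta_k=2^{-s}$, Lemma \ref{lemkey} gives
\begin{equation*}
\eta_kA_k\Df(\ox^k,\by^k)\leq\frac{A_k}{4T_s}\,\Dp(\tv^k,\bz^k).
\end{equation*}
Such an iteration can be rejected only if $A_k>T_s$. Since $\{A_k\}$ is nondecreasing, it follows that
\begin{equation}\label{thetalow}
A_k\leq T_s\quad\Longrightarrow\quad\theta_k\geq2^{-s}\qquad(s\geq1).
\end{equation}

Let $N=2^S$. We count the iterations with $A_k\leq T_S$, which form an initial segment of the run. They all have $\theta_k\geq1/N$. So at most $S\leq N$ of them are rejected, and at most $240N$ are damped by \eqref{dampedsum}. Group the full ones by the least $s\in[S]$ with $A_k\leq T_s$, and let $c_s$ be the size of group $s$. By \eqref{thetalow}, each iteration of this group multiplies $A_k$ by at least $1+2^{-s}\geq2^{2^{-s}}$.
\begin{itemize}
\item For $s\geq2$, the group has $T_{s-1}<A_k\leq4T_{s-1}$. Hence $(c_s-1)2^{-s}<2$, so $c_s\leq2^{s+1}$ and $\sum_{s=2}^Sc_s\leq4N$.
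\item If $c_1\geq1$, then $(3/2)^{c_1-1}\leq T_1/A_0\leq\Gamma/(96R\,\omega(1))$. Hence $c_1\leq k_0$.
\end{itemize}
In total, at most $k_0+245N$ iterations have $A_k\leq T_S$. For $k\geq k_0+245N$ we therefore have $5R/A_k<5R/T_S=1920\,\cE(N,R)$.
\end{proof}

\begin{corollary}\label{corrates}
Let Assumption \ref{assumA} hold and let $k\geq2k_0+490R$.
\begin{itemize}
\item[{\rm (i)}] If $\omega(\theta)=L\theta^{\gamma-1}$ with $\gamma\in[1,2]$, then, for a constant $C_{\gamma}$ depending only on $\gamma$,
\begin{equation*}
F(\bx^k)-F^*\leq C_{\gamma}L\cdot
\begin{cases}
R^{\gamma}/k^{2\gamma-1}, & \gamma<3/2,\\
R^{3/2}\log(k/R)/k^2, & \gamma=3/2,\\
R^{3-\gamma}/k^2, & \gamma>3/2.
\end{cases}
\end{equation*}
\item[{\rm (ii)}] If $\omega(\theta)=\min\{L,L'\theta\}$, then, for an absolute constant $C$,
\begin{equation*}
F(\bx^k)-F^*\leq C\min\left\{\frac{LR}{k},\ \frac{\sqrt{LL'}\,R^{3/2}}{k^2},\ \frac{L'R}{k^2}\right\}.
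\end{equation*}
\end{itemize}
In both cases the right-hand side has the same order as $\cE(N,R)$, where $N$ is the largest power of two with $490N\leq k$.
\end{corollary}
\begin{proof}
This $N$ satisfies $N\geq R$ and $k\geq k_0+245N$, so Theorem \ref{thmupper} applies. In case (i), $\cE(N,R)=LR^{\gamma}N^{-2}\sum_MM^{3-2\gamma}$ is a geometric sum. In case (ii), the summands in \eqref{defE} are $\min\{LM,\,L'R/M\}$. They increase geometrically up to $M=\sqrt{L'R/L}$ and then decrease geometrically, so their sum is within a constant factor of $\min\{LN,\,\sqrt{LL'R},\,L'\}$.
\end{proof}

\begin{remark}[\textbf{Comments on the number of subproblems}]
By \eqref{thetalow}, $\theta_k\geq1/N$ as long as $5R/A_k\geq1920\,\cE(N,R)$. By \eqref{correction}, $B_k\leq\log\big(2(k+1)^2/\min_ix_i^0\big)$. Proposition \ref{propsearch} thus shows that each iteration needed to certify this accuracy solves $\mathcal{O}\big(\log N+\log\log((k+2)/\min_ix_i^0)\big)$ subproblems. A full iteration solves only one.
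\end{remark}

\begin{remark}[\textbf{Comments on the uncorrected scheme}]
The faster rate is not a property of \eqref{classical} that earlier proofs missed. The admissible parameters satisfy $\theta_j\geq1/(j+\gamma)$ \cite[Lemma 4.1]{yt}, so the first $k$ stepsizes have a sum $S:=\sum_{j<k}\theta_j^{1-\gamma}/L\leq2k^{\gamma}/L$. Take $f(\bx)=x_2/S$ on $\Sigma_2$ and start from the barycenter. Then $z_2^j\geq1/(1+\mathrm{e})$ for all $j\leq k$, and the error at $\bx^k$ is at least $L/(8k^{\gamma})$. In the other direction, \eqref{doubling} gives $\cE(N,R)\leq4(R/N)\,\omega(1/N)$. So the bound of Theorem \ref{thmupper} is never worse in order than the classical one.
\end{remark}

\section{Lower complexity bounds}\label{seclower}

A \textit{deterministic method with budget $N$} on a feasible set produces feasible points $\bx^1,\dots,\bx^N$ and outputs $\bx^N$. Each point is an arbitrary function of the values and gradients of the objective at the earlier points. Thus solving subproblems is free in this model. Where no gradient exists, only the value is returned; our hard instances are differentiable on the boundary as well.

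We need a way to smooth a maximum of affine functions with a width that varies from point to point. The proof of the next lemma is in Appendix \ref{apd}.

\begin{lemma}\label{lemsmooth}
Let $N\geq8$, $p:=1+\log N$, and let $l_t,b_t$ $(t\in[N])$ be affine functions with $b_t>0$ on an open convex set $\mathcal{U}$. For $T\in[N]$ and $U\in\mathcal{U}$, define
\begin{equation}\label{defG}
G_T(U):=\min_{\lambda\in\mathbb{R}}\left\{\lambda+\frac1p\sum_{t=1}^T\frac{(l_t(U)-\lambda)_+^p}{b_t(U)^{p-1}}\right\}.
\end{equation}
\begin{itemize}
\item[{\rm (i)}] $G_T$ is convex and differentiable on $\mathcal{U}$, and $\max_{t\leq T}(l_t-b_t)\leq G_T\leq\max_{t\leq T}l_t$.
\item[{\rm (ii)}] If $l_t(U)<l_T(U)-b_T(U)$ for all $t>T$, then $G_N=G_T$ near $U$.
\item[{\rm (iii)}] For all $U\in\mathcal{U}$ and all directions $E$,
\begin{equation*}
Q_{G_N}(U;E)\leq\mathrm{e}\log N\,\max_{t\in[N]}\,\max_{s\in[0,1]}\frac{\langle\nabla l_t-s\nabla b_t,\,E\rangle^2}{b_t(U)}.
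\end{equation*}
\end{itemize}
\end{lemma}

Both lower bounds come from one construction on a product of simplices. Fix powers of two $q\leq M\leq N$ with $N\geq8$, and put
\begin{equation*}
m:=N/M,\qquad K:=25N^3,\qquad I:=[K]\times[m]\times\{+,-\}.
\end{equation*}
Then $|I|=50mN^3\leq50N^4$. Let $\mathcal{S}$ be the set of nonnegative matrices in $\mathbb{R}^{q\times I}$ whose rows each sum to one. We write $U_{r:}$ for the $r$-th row of $U$.

\begin{proposition}\label{prophard}
For every profile $\omega$ and every deterministic method with budget $N$ on $\mathcal{S}$, there is a convex differentiable function $G$ on a neighborhood of $\mathbb{R}_+^{q\times I}$ with the following properties.
\begin{itemize}
\item[{\rm (i)}] If $0<Z\leq Y$ and each row of $Z$ sums to $\theta\in(0,1]$, then $Q_G(Y;E)\leq\omega(\theta)\max_r\|E_{r:}\|_{Z_{r:}}^2$ for all $E$.
\item[{\rm (ii)}] The output $U^N$ of the method on $G$ satisfies
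\begin{equation}\label{hardgap}
G(U^N)-\min_{\mathcal{S}}G\geq\frac{qM\,\omega(q/M^2)}{336\,N^2\log N}.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
\textit{The construction}. For $r\in[q]$ and $\kappa\in[K]$, the \textit{block} $\mathcal{B}=(r,\kappa)$ consists of the $2m$ entries of row $r$ with column indices $(\kappa,\cdot,\cdot)$. Let $\mu_{\mathcal{B}}(U)$ be the sum of these entries. Let $W\in\{\pm1\}^{m\times m}$ be a Hadamard matrix, so that $WW^{\top}$ is $m$ times the identity. For $\pi\in[m]$, define the linear form
\begin{equation*}
h_{\mathcal{B},\pi}(U):=\sum_{a=1}^mW_{\pi a}\big(U_{r,(\kappa,a,+)}-U_{r,(\kappa,a,-)}\big).
\end{equation*}
Note that $|h_{\mathcal{B},\pi}(U)|\leq\mu_{\mathcal{B}}(U)$ for $U\geq0$. Set
\begin{equation*}
\alpha:=\frac{1}{2m^{3/2}},\qquad\beta:=\frac{q}{6M^2},\qquad c:=\frac{\alpha\,\omega(\beta)}{7\log N}.
\end{equation*}
We split the $N$ steps into $M$ phases of $m$ steps, writing $t=(i-1)m+j$ with $i\in[M]$ and $j\in[m]$. Phase $i$ works in row $\lceil iq/M\rceil$, so that each row serves $M/q$ phases. Let $U^t$ be the $t$-th point of the method.

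At the start of phase $i$, choose a block $\mathcal{B}_i$ in its row that has not been chosen before and satisfies
\begin{equation}\label{hidden}
\mu_{\mathcal{B}_i}(U^s)\leq\alpha\beta/2\quad\text{for all }s\leq(i-1)m.
\end{equation}
Such a block exists. Indeed, at least $24N^3$ blocks are available, the earlier points put total mass at most $N$ on them, and $1/(24N^2)\leq q/(24m^{3/2}M^2)=\alpha\beta/2$.

At step $t$ of phase $i$, let $\pi_t$ maximize $|h_{\mathcal{B}_i,\pi}(U^t)|$ among the indices $\pi$ not yet used in this phase. Choose $\sigma_t\in\{\pm1\}$ with $\sigma_th_{\mathcal{B}_i,\pi_t}(U^t)\geq0$, and define
\begin{equation*}
l_t:=\sigma_th_{\mathcal{B}_i,\pi_t}+\alpha(m+1-j)\mu_{\mathcal{B}_i}-2\alpha\beta t,\qquad b_t:=\alpha(\mu_{\mathcal{B}_i}+\beta).
\end{equation*}
Let $\mathcal{U}$ be the set where $\mu_{\mathcal{B}}>-\beta$ for all blocks $\mathcal{B}$. For $t<N$, answer the query $U^t$ with the value and gradient of $cG_t$, where $G_t$ is given by \eqref{defG}. Finally, put $G:=cG_N$.

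\textit{Consistency of the answers}. At step $t$ we have
\begin{equation}\label{active}
(l_t-b_t)(U^t)=|h_{\mathcal{B}_i,\pi_t}(U^t)|+\alpha(m-j)\mu_{\mathcal{B}_i}(U^t)-\alpha\beta(2t+1).
\end{equation}
If $t'>t$ belongs to the same phase, the choice of $\pi_t$ gives $l_{t'}(U^t)\leq(l_t-b_t)(U^t)-\alpha\beta$. If $t'$ belongs to a later phase, then \eqref{hidden} and $\alpha m\leq1/2$ give
\begin{equation*}
l_{t'}(U^t)\leq\tfrac34\alpha\beta-\alpha\beta(2t+2)<(l_t-b_t)(U^t).
\end{equation*}
By Lemma \ref{lemsmooth}(ii), $G=cG_t$ near $U^t$. So the method run on $G$ does produce $U^1,\dots,U^N$.

\textit{Statement (i)}. Let step $t$ use the block $\mathcal{B}$ in row $r$, and let $s\in[0,1]$. The entries of $\nabla l_t-s\nabla b_t$ vanish outside $\mathcal{B}$ and are at most $1+\alpha m\leq3/2$ in absolute value. By the Cauchy--Schwarz inequality and $\mu_{\mathcal{B}}(Z)\leq\min\{\mu_{\mathcal{B}}(Y),\theta\}$,
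\begin{equation*}
\frac{\langle\nabla l_t-s\nabla b_t,E\rangle^2}{b_t(Y)}\leq\frac{9}{4\alpha}\,\frac{\mu_{\mathcal{B}}(Z)}{\mu_{\mathcal{B}}(Y)+\beta}\,\|E_{r:}\|_{Z_{r:}}^2\leq\frac{9}{4\alpha}\min\left\{1,\frac{\theta}{\beta}\right\}\|E_{r:}\|_{Z_{r:}}^2.
\end{equation*}
By \eqref{doubling}, $\omega(\beta)\min\{1,\theta/\beta\}\leq\omega(\theta)$. Since $9\mathrm{e}/4<7$, the claim follows from Lemma \ref{lemsmooth}(iii).

\textit{Statement (ii)}. By \eqref{active} and Lemma \ref{lemsmooth}(i), $G_N(U^N)\geq-3\alpha\beta N=-\alpha mq/(2M)$. We now build a better point $\widehat U$. For phase $i$, define $\bm{\varsigma}\in\{\pm1\}^m$ by $\varsigma_{\pi_t}:=\sigma_t$ for the steps $t$ of this phase, and let $\bm{\xi}:=-m^{-3/2}W^{\top}\bm{\varsigma}$. Then $W\bm{\xi}=-2\alpha m\,\bm{\varsigma}$ and $\|\bm{\xi}\|_1\leq\sqrt m\,\|\bm{\xi}\|_2=1$. On $\mathcal{B}_i=(r,\kappa)$, set
\begin{equation*}
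\widehat U_{r,(\kappa,a,\pm)}:=\frac qM\left((\pm\xi_a)_++\frac{1-\|\bm{\xi}\|_1}{2m}\right),
\end{equation*}
and let $\widehat U$ vanish outside the chosen blocks. Each chosen block has mass $q/M$, so $\widehat U\in\mathcal{S}$. For every $t$,
\begin{equation*}
l_t(\widehat U)\leq(-2\alpha m+\alpha m)\,q/M=-\alpha mq/M,
\end{equation*}
and hence $G_N(\widehat U)\leq-\alpha mq/M$. Therefore
\begin{equation*}
G(U^N)-G(\widehat U)\geq\frac{c\,\alpha mq}{2M}=\frac{qM\,\omega(\beta)}{56\,N^2\log N}.
\end{equation*}
Since $\omega(\beta)\geq\omega(q/M^2)/6$, this proves \eqref{hardgap}.
\end{proof}

Let $\mathrm{Risk}_n(\omega,N)$ be the infimum, over all deterministic methods with budget $N$ on $\Sigma_n$, of the worst-case error $\sup_{f\in\mathcal{F}_n(\omega)}\{f(\bx^N)-\min_{\Sigma_n}f\}$. The methods may depend on $\omega$.

\begin{theorem}[\textbf{Minimax rate for every profile}]\label{thmminimax}
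There are absolute constants $c,C>0$ with the following property. Let $\omega$ be a profile, let $N\geq8$ be a power of two, let $50N^4\leq n\leq\mathrm{e}^N$, and let $R$ be the least power of two with $R\geq\log n$. Then
\begin{equation*}
\frac{c}{\log^4N}\,\cE(N,R)\leq\mathrm{Risk}_n(\omega,N)\leq C\,\cE(N,R).
\end{equation*}
\end{theorem}
\begin{proof}
\textit{Lower bound}. Let $q$ be the largest power of two with $(50N^4)^q\leq n$. Since $50\leq N^2$, we have $R/(24\log N)\leq q\leq R\leq N$. Let $M$ give the largest summand in \eqref{defE}.

As $n\geq|I|^q$, there is a surjection $[n]\to I^q$. Let $\mathcal{M}:\mathbb{R}^n\to\mathbb{R}^{q\times I}$ be the linear map that pushes a vector forward to $I^q$ and lists its $q$ marginals as rows. Product measures show that $\mathcal{M}$ maps $\Sigma_n$ onto $\mathcal{S}$. For $\bw>0$, the matrix $\mathcal{M}\bw$ is positive with row sums $\|\bw\|_1$, and the Cauchy--Schwarz inequality gives
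\begin{equation}\label{contraction}
\|(\mathcal{M}\bh)_{r:}\|_{(\mathcal{M}\bw)_{r:}}^2\leq\|\bh\|_{\bw}^2,\quad\forall\,r\in[q].
\end{equation}
A method on $\Sigma_n$, applied to functions of the form $G\circ\mathcal{M}$, induces a method on $\mathcal{S}$ with points $U^t=\mathcal{M}\bx^t$. Let $G$ be given by Proposition \ref{prophard} for the induced method, and put $f:=G\circ\mathcal{M}$. By Proposition \ref{prophard}(i) and \eqref{contraction}, $f$ satisfies \eqref{curv}, so $f\in\mathcal{F}_n(\omega)$. The error of the method on $f$ is at least the right-hand side of \eqref{hardgap}. The sum in \eqref{defE} has at most $\log_2N$ terms, so \eqref{doubling} gives
\begin{equation*}
\frac{qM\,\omega(q/M^2)}{N^2}\geq\Big(\frac qR\Big)^2\,\frac{RM\,\omega(R/M^2)}{N^2}\geq\frac{\cE(N,R)}{(24\log N)^2\log_2N}.
\end{equation*}

\textit{Upper bound}. Let $P$ be the indicator function of $\Sigma_n$, let $\bu:=\one/n$, and let $\bx^0$ minimize $\langle\nabla f(\bu),\bx\rangle+\omega(1)\Dp(\bx,\bu)$ over $\Sigma_n$. Lemma \ref{lemthree} and \eqref{profilecond} with $\theta=1$ give
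\begin{equation*}
F(\bx^0)-F^*+\omega(1)\Dp(\bx^*,\bx^0)\leq\omega(1)\Dp(\bx^*,\bu)\leq\omega(1)R.
\end{equation*}
So Algorithm \ref{algo} can start from $\bx^0$ with this $R$ and $\Gamma=\omega(1)R$, and then $k_0=0$. Each iteration queries the two points $\by^k$ and $\ox^k$. If $N\geq1024$, the budget allows $245N/512$ iterations, and Theorem \ref{thmupper} bounds the error by $1920\,\cE(N/512,R)\leq1920\cdot512^2\,\cE(N,R)$. If $N\leq512$, output $\bx^0$, whose error is at most $\cE(1,R)\leq512^2\,\cE(N,R)$.
\end{proof}

In particular, all the rates in Corollary \ref{corrates} are optimal up to powers of $\log k$, including their dependence on $R$. When $n\geq50N^4$ is polynomial in $N$, the minimax error under \eqref{gammacond} is $L\,N^{-\min\{2\gamma-1,\,2\}+o(1)}$.

Our upper bound allows any $P$, but it uses \eqref{profilecond} on the whole simplex. The last theorem shows that this hypothesis cannot be weakened to the feasible set.

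\begin{theorem}[\textbf{Optimality of $\mathcal{O}(1/k^{\gamma})$ under the restricted condition}]\label{thmrestricted}
Let $\gamma\in[1,2]$, $L>0$, and let $N\geq8$ be a power of two. Let $\Omega\subseteq\Sigma_{50N^4}$ be the set of nonnegative $N\times50N^3$ matrices whose rows each sum to $1/N$. For every deterministic method with budget $N$ on $\Omega$, there is a convex function $f$, differentiable on a neighborhood of the nonnegative orthant, such that \eqref{gammacond} holds for all $\bx,\bv,\bz\in\Omega$ with $\bz>0$, and
\begin{equation*}
f(\bx^N)-\min_{\Omega}f\geq\frac{L}{336\,N^{\gamma}\log N}.
\end{equation*}
\end{theorem}
\begin{proof}
Take $q=M=N$ and $\omega(\theta)=L\theta^{\gamma-1}$, so that $m=1$ and $\Omega=\mathcal{S}/N$. Applied to functions $f(X):=G(NX)/N$, the method induces a method on $\mathcal{S}$. Let $G$ be given by Proposition \ref{prophard}. The error bound is \eqref{hardgap} divided by $N$. If $Z\in\Omega$ is positive and $Y\geq\theta Z$, then the rows of $N\theta Z$ sum to $\theta$, and Proposition \ref{prophard}(i) gives
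\begin{equation*}
Q_f(Y;\theta E)=\frac1N\,Q_G(NY;N\theta E)\leq\frac{\omega(\theta)}{N}\sum_r\|N\theta E_{r:}\|_{N\theta Z_{r:}}^2=L\theta^{\gamma}\|E\|_Z^2.
\end{equation*}
Now \eqref{gammacond} on $\Omega$ follows from Lemma \ref{lemcurv}(i).
\end{proof}

With $P$ the indicator function of $\Omega$, these instances satisfy the assumptions of \cite{yt} with $\mathcal{X}=\Omega$. The Bregman distance from the uniform matrix to any feasible point is at most $\log(50N^3)$. So, under its stated assumptions, the rate proved in \cite{yt} is optimal within a factor $\mathcal{O}(\log^2N)$ among deterministic methods that query $f$ on $\mathcal{X}$.

\section{Concluding remarks}\label{seccon}

For the entropy kernel, the relative smoothness exponent $\gamma$ leads to the optimal rate exponent $\min\{2\gamma-1,2\}$ when the smoothness inequality holds on the simplex, and to $\gamma$ when it is known only on the feasible set. More generally, the function $\cE$ describes the complexity of every smoothness profile up to logarithms. The h-iBPGM attains it with inexact subproblem solutions and without knowing the profile.

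Several questions remain. Our two bounds differ by a factor $\mathcal{O}(\log^4N)$, so we do not know whether the logarithm at $\gamma=3/2$ is necessary. The lower bounds cover deterministic methods only. The proofs use the separability and homogeneity of the Kullback--Leibler divergence, and other kernels would need further ideas. Finally, the results are theoretical: we have not optimized the constants or tested the method numerically.

\begin{appendices}

\section{Proofs of supporting lemmas}\label{apd}

\subsection{Proof of Lemma \ref{lemcurv}}

\textit{Statement (i)}. The function $g(t):=C\phi(\bz_t)-f(\by_t)$ is continuous on $[0,1]$, and by hypothesis
\begin{equation*}
\liminf_{s\downarrow0}\frac{g(t+s)+g(t-s)-2g(t)}{s^2}\geq0,\quad\forall\,t\in(0,1).
\end{equation*}
Hence, for any $\epsilon>0$, the sum of $g(t)+\epsilon t^2$ and an affine function has no local maximum in $(0,1)$. So $g(t)+\epsilon t^2$ lies below each of its chords, and letting $\epsilon\downarrow0$ shows that $g$ is convex. The claim is the inequality $g(1)\geq g(0)+g'(0)$.

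\textit{Statement (ii)}. If \eqref{curv} holds, apply it with $\bw=\theta\bz_t$ and use (i) with $C=\theta\omega(\theta)$. This gives \eqref{profilecond}. Conversely, let $f\in\mathcal{F}_n(\omega)$ and $0<\bw\leq\by$. Put $\theta:=\|\bw\|_1$ and $\bz:=\bw/\theta$. Then $\by=(1-\theta)\bx+\theta\bz$ for some $\bx\in\Sigma_n$. For small $t>0$, inequality \eqref{profilecond} with $\bv=\bz\pm t\bh/\theta$ gives
\begin{equation*}
\Df(\by\pm t\bh,\by)\leq\tfrac12t^2\omega(\theta)\|\bh\|_{\bw}^2+o(t^2).
\end{equation*}
Adding the two inequalities and dividing by $t^2$ proves \eqref{curv}. \qed

\subsection{Proof of Lemma \ref{lemnu}}

The $i$-th term of $\nu(\bz)$ is at most $z_i$, so $\nu(\bz)\leq1$. Let $c_i:=(1-\theta)x_i/\theta$ and $g_i(s):=s^2/\sqrt{c_i+s^2}$, so that $\nu(\bz)=\sum_ig_i(\sqrt{z_i})^2$. For $s\geq0$ and $u:=s/\sqrt{c_i+s^2}\in[0,1]$, we have $g_i'(s)=2u-u^3\in[0,\sqrt2]$. The triangle inequality in $\mathbb{R}^n$ then gives $\sqrt{\nu(\bv)}\leq\sqrt{\nu(\bz)}+\sqrt2\,H(\bv,\bz)$. Squaring and using the Cauchy--Schwarz inequality proves the claim. \qed

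\subsection{Proof of Lemma \ref{lemthree}}

By the definition of the $\delta$-subdifferential,
\begin{equation*}
a\big(\psi(\tv)-\psi(\bu)\big)\leq\langle\nabla\phi(\bv)-\nabla\phi(\bz),\,\bu-\tv\rangle+a\delta.
\end{equation*}
Expanding the Bregman distances shows that the inner product equals $\Dp(\bu,\bz)-\Dp(\bu,\bv)-\Dp(\tv,\bz)+\Dp(\tv,\bv)$. This is \eqref{three}. \qed

\subsection{Proof of Lemma \ref{lemsmooth}}

Let $\Phi_T(U,\lambda)$ be the expression minimized in \eqref{defG}. Each summand is the perspective of $s\mapsto s_+^p/p$ composed with an affine map. So $\Phi_T$ is jointly convex, and it is $C^2$ because $p>3$. It is also coercive in $\lambda$. Hence $G_T$ is finite and convex, and $\lambda$ is a minimizer if and only if
\begin{equation}\label{lambdaopt}
\sum_{t=1}^Ts_t^{p-1}=1,\qquad s_t:=\frac{(l_t(U)-\lambda)_+}{b_t(U)}.
\end{equation}

\textit{Statement (i)}. By \eqref{lambdaopt}, $s_t\leq1$ for all $t\leq T$. Thus $G_T(U)\geq\lambda\geq\max_{t\leq T}(l_t-b_t)(U)$. Inserting $\max_{t\leq T}l_t(U)$ for $\lambda$ in \eqref{defG} gives the upper bound. If $\lambda$ is optimal at $U$, the smooth function $\Phi_T(\cdot,\lambda)$ majorizes the convex function $G_T$ and touches it at $U$. So $G_T$ has only one subgradient at $U$ and is differentiable there.

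\textit{Statement (ii)}. The strict inequalities persist near $U$. There, the minimizer $\lambda$ for $G_T$ satisfies $\lambda\geq l_T-b_T>l_t$ for all $t>T$. The additional terms vanish at this $\lambda$, so it also solves \eqref{lambdaopt} for $G_N$, with the same value.

\textit{Statement (iii)}. Let $\lambda$ be optimal for $G_N$ at $U$. Since $\Phi_N(\cdot,\lambda)$ touches $G_N$ from above, its second derivative bounds $Q_{G_N}$:
\begin{equation*}
Q_{G_N}(U;E)\leq(p-1)\sum_{t=1}^Ns_t^{p-2}\,\frac{\langle\nabla l_t-s_t\nabla b_t,E\rangle^2}{b_t(U)}.
\end{equation*}
By H\"older's inequality and \eqref{lambdaopt}, $\sum_ts_t^{p-2}\leq N^{1/(p-1)}=\mathrm{e}$, which proves the claim. \qed

\end{appendices}

\end{document}
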